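# Limits of Autocorrelation Inference under Frequent Mean Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shift-Immune Portmanteau (SIP) test removes the bias that frequent mean shifts cause in sample autocovariances, but its variance grows with $w$, the sum of squared jumps per observation. We determine how much of this loss can be avoided. Suppose the noise has summable physical dependence in $L^p$ for an integer $p\ge4$ and is uncorrelated beyond lag $m$, and all segments have length at least $\max(5,m+3)$. Then the minimax rate for estimating the autocovariances, and for testing that the noise is uncorrelated, is $\{(1+\min(w,n^{1/p}))/n\}^{1/2}$. With four moments and unrestricted jumps the rate is $n^{-3/8}$, and a new estimator attains it. We also show that the SIP test is asymptotically maximin among all tests of uncorrelatedness, constant included. This holds in slowly shrinking neighborhoods of Gaussian white noise, when segments have length at least $2(m+2)$ and $w$ is bounded away from zero and $o(n^{1/p})$.

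## 1 Introduction

Mean shifts are easily mistaken for serial correlation, so the portmanteau test of Box and Pierce (1970) is unreliable for data with many change points. A long line of work avoids estimating the mean by using differences of the data. Müller and Stadtmüller (1999) estimated the variance in this way. Tecuapetla-Gómez and Munk (2017) obtained root-$n$ autocovariance estimators for $m$-dependent noise and $o(\sqrt n)$ bounded jumps. See also Levine and Tecuapetla-Gómez (2019), Gallagher et al. (2022) and, for the long run variance, Chan (2022).

Two papers are closest to ours, and both allow the number of shifts to be proportional to $n$. Hao, Niu and Xiao (2023) gave a minimax theory for the variance of independent and identically distributed (IID) noise, within the class of equivariant unbiased quadratic estimators. Liu et al. (2025) characterized the Toeplitz quadratic forms whose expectations are free of the shifts, and built the SIP test from them.

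In both papers the variance has order $(1+w)/n$, where $nw$ is the sum of the squared jumps. Large jumps therefore do the most damage, although they are the easiest to see. Both papers suggest that conspicuous jumps can be found and removed beforehand. Indeed, if the change points were known, one could discard the differences that straddle them and estimate at rate $n^{-1/2}$ for any $w$. In this paper we ask whether the term $w$ is a defect of quadratic forms or a feature of the problem.

When only moments and weak dependence are assumed, it is a feature of the problem up to a sharp threshold. With four moments, jumps as large as $n^{1/8}$ cost every procedure as much, in rate, as they cost the quadratic forms. Larger jumps cost an optimal procedure nothing more.

Section 2 develops two tools. The first is an estimator based on the ratio of empirical characteristic functions at two lags. Characteristic functions were used to separate a noise variance from large signals by Jin and Cai (2007) and Jacod and Reiß (2014). The second tool moves a perturbation of the mean into a stationary noise without changing the law of the data. It uses signed Lévy measures (Cuppens, 1975; Lindner, Pan and Sato, 2018), which also appear in the lower bound of Jacod and Reiß (2014), and a recursion familiar from dilute hard-core gases (Scott and Sokal, 2005). Section 3 states the optimality results.

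In summary, we make three contributions under the conditions given below. First, we prove a lower bound that applies to all procedures and shows the dependence on $w$. Second, we match it for every $w$, with no logarithmic gap and no restriction on the jump sizes. Third, we show that below the threshold the SIP test attains the exact maximin local power near Gaussian white noise. Our null hypothesis throughout is that all autocorrelations vanish, which is wider than the IID hypothesis; see Section 3.3.

## 2 Separation of the noise and large mean shifts

### 2.1 Model descriptions

We observe $X_i=\theta_i+\varepsilon_i$ for $1\le i\le n$. Let $\Theta_L$ be the set of piecewise constant vectors whose segments all have length at least $L$. With $\theta_{n+1}=\theta_1$, put
$$W(\theta)=\sum_{i=1}^n(\theta_{i+1}-\theta_i)^2,\qquad \Theta_{L,w}=\{\theta\in\Theta_L:W(\theta)\le nw\},\qquad 0\le w\le\infty .$$

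A *noise* is a mean-zero process $\varepsilon_i=H((e_{i+j})_{j\in\mathbb Z})$, where the $e_j$ are IID random elements. It is stationary and ergodic, and we denote its autocovariances by $\gamma_h$. A superscript $[j]$ means that $e_j$ has been replaced by an independent copy. Following Wu (2005), define
$$\Delta_p(\varepsilon)=\sum_{j\in\mathbb Z}\|\varepsilon_0-\varepsilon_0^{[j]}\|_p .$$
Expanding in martingale differences gives $\|\varepsilon_0\|_p\le\Delta_p(\varepsilon)$ and $\sum_h|\gamma_h|\le\Delta_2(\varepsilon)^2$. The letter $N$ denotes an IID standard normal noise in which $N_i$ is a function of $e_i$.

Fix integers $m\ge1$, $L\ge m+2$ and $p\ge4$, and a constant $K>\Delta_p(N)=\sqrt2\|N_0\|_p$.

**Condition 1.** $\theta\in\Theta_{L,w}$.

**Condition 2.** $\Delta_p(\varepsilon)\le K$.

**Condition 3.** $\gamma_h=0$ for $h>m$.

The bound $w$ may depend on $n$, and $n$ is always sufficiently large. Positive constants $c,C$ may depend on the fixed quantities, but not on $n$, $w$, $\theta$ or the noise.

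### 2.2 Quadratic forms

With indices modulo $n$, let $T_h=\sum_{i=1}^n(X_i-X_{i+h})^2$. The estimators of Liu et al. (2025) and their targets are, for $0\le h\le m$,
$$\hat\gamma_h=\frac{-T_h+(m+2-h)T_{m+1}-(m+1-h)T_{m+2}}{2n},$$
$$\beta_h=\gamma_h-(m+2-h)\gamma_{m+1}+(m+1-h)\gamma_{m+2}.$$
Under Condition 3, $\beta_h=\gamma_h$.

**Proposition 1.** *Under Conditions 1 and 2, $\mathrm E(\hat\gamma_h-\beta_h)^2\le C\{1+W(\theta)/n\}/n$.*

Write $\hat{\boldsymbol\gamma}=(\hat\gamma_1,\dots,\hat\gamma_m)^\top$ and $\boldsymbol\beta=(\beta_1,\dots,\beta_m)^\top$. We use one calculation from Hao et al. (2023) and Liu et al. (2025, proof of Theorem 2). If $\varepsilon=N$, $\theta\in\Theta_L$ and $L\ge2(m+2)$, then $n\,\mathrm{Cov}(\hat{\boldsymbol\gamma})=\Sigma_{W(\theta)/n}$. Here $\Sigma_w=\Sigma_0+w\Xi$, with positive definite matrices
$$(\Sigma_0)_{hl}=1\{h=l\}+(m+2-h)(m+2-l)+(m+1-h)(m+1-l),$$
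$$\Xi_{hl}=2\{m+1-\max(h,l)+(m+1-h)(m+1-l)\}.$$
Put $\hat w=(T_{m+2}-T_{m+1})/(n\hat\gamma_0)$. The SIP test (their SIP 1) rejects when $n\hat{\boldsymbol\gamma}^\top\Sigma_{\hat w}^{-1}\hat{\boldsymbol\gamma}/\hat\gamma_0^2$ exceeds the quantile $\chi^2_{m,1-\alpha}$.

### 2.3 An estimator for jumps of any size

Assume $L\ge\max(5,m+3)$, and put $k=m+2$ and $n'=n-L$. Write $Y_i=X_{i+1}-X_i=d_i+Z_i$, where $d_i$ and $Z_i$ are the increments of $\theta$ and $\varepsilon$. Let $c_h=\mathrm EZ_0Z_h=2\gamma_h-\gamma_{h-1}-\gamma_{h+1}$. Condition 3 gives
$$c_k=0,\qquad \gamma_h=-\sum_{l=h+1}^{m+1}(l-h)c_l\quad(0\le h\le m).\tag{1}$$
It thus suffices to estimate $c_h$ for a fixed $h$ with $1\le h\le m+1$. For $l\in\{h,k\}$, define
$$\hat\Phi_l(s,t)=\frac1{2n'}\sum_{i=1}^{n'}\big\{\mathrm e^{\mathrm i(sY_i+tY_{i+l})}+\mathrm e^{\mathrm i(tY_i+sY_{i+l})}\big\}.$$

The mean enters $\mathrm E\hat\Phi_h$ and $\mathrm E\hat\Phi_k$ through the same factor. Their ratio $\psi$ is therefore free of $\theta$, and its mixed derivative at the origin is $-c_h$. The leading random error in $\hat\Phi_h-\psi\hat\Phi_k$ has the form $tB(s)+sB(t)$, for a function $B$ that may be very rough. We estimate $B$ scale by scale and subtract it before differentiating.

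For $0\le j\le j_*=\lfloor(\log_2n)/(4p)\rfloor$, let
$$t_j=\frac{4^{-j}}{120K},\qquad \sigma_j=\frac{2^{-j}n^{-1/(2p)}}{120K},$$
$$F_j(s)=\hat\Phi_k(s,t_j),\qquad G_j(s)=\{\hat\Phi_h(s,t_j)-\hat\Phi_k(s,t_j)\}/t_j.$$
Let $\mathcal P$ be the complex span of $s,\dots,s^{p-1}$, and let $\Pi_j$ be the orthogonal projection onto $\mathcal P$ in $L^2[-\sigma_j,\sigma_j]$. If $\operatorname{Re}\hat\Phi_k<1/10$ somewhere on $[-t_0,t_0]^2$, set $\tilde c_h=0$. Otherwise proceed as follows.

1. Start from $\hat B_{-1}=0$. For $j=0,\dots,j_*$, set $\hat B_j=G_j-F_j\hat P_j$, where $\hat P_j\in\mathcal P$ solves the linear equations $\Pi_j(\hat B_j-\hat B_{j-1})=0$.
2. On $[-\sigma_{j_*},\sigma_{j_*}]^2$, fit a polynomial of total degree less than $p$ by least squares to
$$\hat\psi(s,t)=\{\hat\Phi_h(s,t)-t\hat B_{j_*}(s)-s\hat B_{j_*}(t)\}/\hat\Phi_k(s,t).$$
Let $\tilde c_h$ be minus the real part of its coefficient of $st$.

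Define $\tilde\gamma_h$ by substituting these estimates in (1) and truncating to $[-K^2,K^2]$.

**Proposition 2.** *Let $L\ge\max(5,m+3)$. Under Conditions 2 and 3, for every $\theta\in\Theta_L$ and $0\le h\le m$,*
$$\mathrm E(\tilde\gamma_h-\gamma_h)^2\le Cn^{-(p-1)/p}.$$

### 2.4 Moving a perturbation from the mean to the noise

A *pattern* is a finitely supported real sequence $v=(v_0,v_1,\dots)$, extended by zero to negative indices. Given an integer $D\ge2$ and $M\ge1$, a *mark law* is a finitely supported distribution on patterns that vanish outside $\{0,\dots,D-1\}$ and satisfy $\|v\|_\infty\le2M$. We require it to be invariant under $v\mapsto-v$.

Scan the integers from left to right. At each free site, with probability $\pi\in(0,1)$, start an independent pattern drawn from a mark law $\mu$, and block the next $D-1$ sites. Let $U^\mu$ be the stationary version of the resulting process. Patterns start at rate $\bar\pi=\pi/\{1+(D-1)\pi\}$. By symmetry, $U^\mu$ has mean zero and autocovariances
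$$\gamma^\mu_h=\bar\pi\,\mathrm E_\mu\sum_jv_jv_{j+h}.\tag{2}$$

**Proposition 3.** *Fix $D$ and a finite set $\mathcal Z$. There are constants $\pi_0=\pi_0(D,p)>0$ and $c,C>0$ with the following property. Suppose $\pi\le\pi_0$ and $\eta M^p\le c$. Let $\mu$ and $\mu_z$, $z\in\mathcal Z$, be mark laws with $\sum_v|\mu_z(v)-\mu(v)|\le2\eta$. Then there are noises $\zeta$ and $\zeta^z$, each with $\Delta_p\le C(\eta M^p)^{1/p}$, such that*
$$U^\mu+\zeta^z\overset d=U^{\mu_z}+\zeta\qquad(z\in\mathcal Z),\tag{3}$$
*where the summands on each side are independent.*

We apply this when $U^\mu$ is a step signal and $U^{\mu_z}$ has blemishes beside a fraction $\eta$ of its jumps. Blemishes of unit size cannot be detected if $\eta$ is a small multiple of $n^{-1/2}$. Beside jumps of size $M$, they change the autocovariances by order $\eta M$. Identity (3) attributes this change to the noise, provided that $M^p\lesssim\sqrt n$. This explains the threshold $w\asymp M^2\asymp n^{1/p}$.

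## 3 Optimality theory

### 3.1 The minimax rate

Define
$$r_n(w)=\left\{\frac{1+\min(w,n^{1/p})}{n}\right\}^{1/2}.$$
Consider testing
$$H_0:\ \gamma_h=0\text{ for all }h\ge1\qquad\text{against}\qquad H_1(\varrho):\ \max_{1\le h\le m}|\gamma_h|\ge\varrho .$$
The *total error* of a test is the sum of its largest type I and type II error probabilities under Conditions 1–3.

**Theorem 1.** *Let $L\ge\max(5,m+3)$. The following hold for all large $n$, uniformly in $w\in[0,\infty]$.*

*(i) With the infimum over all estimators and the supremum over Conditions 1–3,*
$$c\,r_n(w)^2\le\inf_{\check\gamma}\sup_{\theta,\varepsilon}\mathrm E\sum_{h=0}^m(\check\gamma_h-\gamma_h)^2\le C\,r_n(w)^2 .$$
*The upper bound is attained by an estimator that does not depend on $w$.*

*(ii) For each fixed $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ such that some test has total error at most $\alpha$ when $\varrho\ge C_\alpha r_n(w)$, and every test has total error at least $1-\alpha$ when $\varrho\le c_\alpha r_n(w)$.*

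By Section 2.2, the worst-case risk of the quadratic estimators has order $(1+w)/n$. They are therefore rate optimal if and only if $w=O(n^{1/p})$. For $p=4$, the optimal rate over all of $\Theta_L$ is $n^{-3/8}$.

For $w=\infty$, the lower bound uses jumps of size $M=n^{1/(2p)}$. By Markov's inequality, thresholding $|Y_i|$ at $M/2$ misclassifies an expected fraction of only $O(n^{-1/2})$ of the positions. Nearly perfect detection is thus not enough to recover the root-$n$ rate.

### 3.2 Exact optimality of the SIP test

We now drop Condition 3, so that the quantity tested is $\boldsymbol\beta$. Let $\mathcal G(\kappa)$ be the set of noises with $\Delta_p(\varepsilon-N)\le\kappa$. For $\theta\in\Theta_{L,w}$ and $\varepsilon\in\mathcal G(\kappa)$, consider testing
$$H_0\qquad\text{against}\qquad n\boldsymbol\beta^\top\Sigma_w^{-1}\boldsymbol\beta\ge\lambda .\tag{4}$$
Let $\mathrm{pow}_\alpha(\lambda)=P\{\chi^2_m(\lambda)>\chi^2_{m,1-\alpha}\}$, where $\lambda$ is the noncentrality parameter.

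**Theorem 2.** *Let $L\ge2(m+2)$, $\lambda>0$ and $\alpha\in(0,1)$. Suppose $w=w_n$ is bounded away from zero and $w_n=o(n^{1/p})$.*

*(i) If $\kappa=\kappa_n\to0$, the size of the SIP test in (4) tends to $\alpha$, and the lower limit of its minimum power is at least $\mathrm{pow}_\alpha(\lambda)$.*

*(ii) If $\kappa>0$ is fixed, or tends to zero slowly enough, then for every sequence of tests of asymptotic size at most $\alpha$, the upper limit of the minimum power is at most $\mathrm{pow}_\alpha(\lambda)$.*

In this sense the whole matrix $\Sigma_w$, including the term $w\Xi$, is an information bound.

### 3.3 What is covered?

The hypothesis $H_0$ is the one that Liu et al. (2025) set out to test, and our least favorable means and noises satisfy their three model conditions. They calibrate their test under IID noise, however. Our least favorable null noise is uncorrelated but need not be independent. The lower bounds therefore do not apply to tests that must be valid only for IID noise. They also do not apply to smaller models, such as Gaussian, linear or $m$-dependent noise.

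Proposition 2 uses the vanishing of $c_{m+2}$, and we do not determine the rate for $\boldsymbol\beta$ over all of $\Theta_L$ without it. The estimator uses $p$ and $K$, and we have not studied it numerically.

## Appendix

Appendix A contains the proofs for Section 2, and Appendix B those for Section 3.

### Appendix A

**Lemma 1.** *If $U_1,\dots,U_n$ are square integrable functions of $(e_j)$, then*
$$\Big\|\sum_i(U_i-\mathrm EU_i)\Big\|_2\le\sum_{l\in\mathbb Z}\Big(\sum_i\|U_i-U_i^{[i+l]}\|_2^2\Big)^{1/2}.$$
*In particular, for noises $\varepsilon,\varepsilon'$ built on the same $(e_j)$ and a deterministic vector $b$ with Euclidean norm $|b|$,*
$$\Big\|\sum_ib_i\varepsilon_i\Big\|_2\le|b|\,\Delta_2(\varepsilon),\qquad \mathrm{sd}\Big(\sum_{i=1}^n\varepsilon_i\varepsilon'_{i+h}\Big)\le2\sqrt n\,\Delta_4(\varepsilon)\Delta_4(\varepsilon').\tag{5}$$

**Proof of Lemma 1:** By the Efron–Stein inequality, the variance is at most $\sum_j(\sum_i\|U_i-U_i^{[j]}\|_2)^2$. Put $j=i+l$ and apply Minkowski's inequality. The bounds (5) follow, the second by the Cauchy–Schwarz inequality. $\Box$

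**Proof of Proposition 1:** For $h\le m+2$, any $h$ cyclically consecutive increments of $\theta$ contain at most one jump. Hence $\sum_i(\theta_i-\theta_{i+h})^2=hW(\theta)$. Apply (5) to the linear and quadratic terms of $T_h$. The quadratic terms that wrap around are $O(1)$ in $L^2$. We obtain
$$\Big\|\frac{T_h}{2n}-(\gamma_0-\gamma_h)-\frac{hW(\theta)}{2n}\Big\|_2^2\le C\,\frac{1+W(\theta)/n}{n}.\tag{6}$$
The combination defining $\hat\gamma_h$ annihilates affine functions of the lag, which gives the result. $\Box$

For Proposition 2, let $\mathcal J=\{i:1\le i<n,\ d_i\ne0\}$. Then $\mathcal J\subset[L,n-L]$ and $|\mathcal J|\le n'/L$. Define
$$g(s)=\frac1{n'}\sum_{i\in\mathcal J}(\mathrm e^{\mathrm isd_i}-1),\qquad\Gamma(s,t)=1+g(s)+g(t),$$
$$\phi_l(s,t)=\tfrac12\mathrm E\big\{\mathrm e^{\mathrm i(sZ_0+tZ_l)}+\mathrm e^{\mathrm i(tZ_0+sZ_l)}\big\},\qquad\psi=\phi_h/\phi_k .$$
Let $\Omega=\{\sum_{i=1}^n\varepsilon_i^2\le2K^2n\}$. By (5) and Chebyshev's inequality, $P(\Omega^c)\le C/n$.

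**Lemma 2.** *Under the assumptions of Proposition 2, the following hold for $|s|,|t|\le t_0$.*

*(i) On $\Omega$, $|\hat\Phi_k-\Gamma|\le6K(|s|+|t|)$ and $\operatorname{Re}\hat\Phi_k\ge1/10$.*

*(ii) The derivatives of $\psi$ up to order $p$ are bounded by $C$. Moreover, $\psi(0,t)=1$ and $\partial_s\partial_t\psi(0,0)=-c_h$.*

*(iii) We have $\hat\Phi_h=\psi\hat\Phi_k+tB(s)+sB(t)+R(s,t)$, where*
$$\|B(s)\|_2\le Cn^{-1/2},\qquad\|R(s,t)\|_2\le C\{n^{-1/2}(s^2+t^2)+n^{-1}(|s|+|t|)\}.$$

**Proof of Lemma 2:** For $l\in\{h,k\}$ we have $1\le l<L$, so $d_id_{i+l}=0$ and
$$b_i:=\mathrm e^{\mathrm i(sd_i+td_{i+l})}=\mathrm e^{\mathrm isd_i}+\mathrm e^{\mathrm itd_{i+l}}-1 .$$
As $i$ runs over $1,\dots,n'$, both $i$ and $i+l$ cover $\mathcal J$. The average of the $b_i$ is therefore $\Gamma$, and $\mathrm E\hat\Phi_l=\Gamma\phi_l$.

We have $\operatorname{Re}\Gamma\ge1-4/L\ge1/5$, and $\sum_{i=1}^{n-1}|Z_i|\le6Kn'$ on $\Omega$. This gives (i).

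The derivatives of $\phi_l$ up to order $p$ are bounded, and $|\phi_l-1|\le1/30$. By stationarity $\phi_h(0,t)=\phi_k(0,t)$. Also $\phi_l=1-\frac12c_0(s^2+t^2)-c_lst+o(s^2+t^2)$, and $c_k=0$. This gives (ii).

For (iii), put $V_i=sZ_i+tZ_{i+l}$. Before symmetrization in $(s,t)$, the error $\hat\Phi_l-\Gamma\phi_l$ is the average of $b_i(\mathrm e^{\mathrm iV_i}-\mathrm E\mathrm e^{\mathrm iV_i})$. The function $f(x)=\mathrm e^{\mathrm ix}-\mathrm ix$ satisfies $|f(x)-f(y)|\le(|x|+|y|)|x-y|$. By Lemma 1, the centered average of $b_if(V_i)$ has $L^2$ norm at most $Cn^{-1/2}(s^2+t^2)$.

What remains is the symmetrized average of $\mathrm ib_iV_i$, which we call $\ell_l$. By (5), $\|\ell_l\|_2\le Cn^{-1/2}(|s|+|t|)$. Write
$$b_iZ_{i+l}=(\mathrm e^{\mathrm isd_i}-1)Z_{i+l}+\mathrm e^{\mathrm itd_{i+l}}Z_{i+l},\qquad b_iZ_i=(\mathrm e^{\mathrm itd_{i+l}}-1)Z_i+\mathrm e^{\mathrm isd_i}Z_i .$$
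In each identity, the sum over $i$ of the last term is the same for $l=h$ and $l=k$, apart from $O(1)$ boundary terms. Hence $\ell_h-\ell_k$ equals $tB(s)+sB(t)$ up to $O\{(|s|+|t|)/n\}$ in $L^2$, where
$$B(s)=\frac{\mathrm i}{2n'}\sum_{i\in\mathcal J}(\mathrm e^{\mathrm isd_i}-1)(Z_{i+h}+Z_{i-h}-Z_{i+k}-Z_{i-k}).$$
The bound on $B$ follows from (5). Finally,
$$\hat\Phi_h-\psi\hat\Phi_k=(\hat\Phi_h-\Gamma\phi_h)-\psi(\hat\Phi_k-\Gamma\phi_k).$$
The leftover term $(1-\psi)\ell_k$ can be absorbed in $R$, because $|1-\psi|\le C(|s|+|t|)$. $\Box$

**Proof of Proposition 2:** Put $r=n^{-(p-1)/(2p)}$, and let $\|\cdot\|_{(j)}$ be the root mean square over $[-\sigma_j,\sigma_j]$. For $Q(s)=\sum_{a=1}^{p-1}Q_as^a$, define $|Q|_j=\sum_a|Q_a|\sigma_j^{a-1}$. Rescaling shows that $|Q|_j\asymp\|Q\|_{(j)}/\sigma_j$, and clearly $|Q|_j\le|Q|_{j-1}$. Note that $cn^{-1/2}\le\sigma_j\le t_j$.

*Step 1: the error at one scale.* Let $P_j\in\mathcal P$ be the Taylor polynomial of $\{\psi(\cdot,t_j)-1\}/t_j$ at zero, and write $G_j=F_jP_j+B+E_j$. By Lemma 2,
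$$E_j(s)=O(|s|^p/t_j)+sB(t_j)/t_j+R(s,t_j)/t_j .$$
By Fubini's theorem, the random variable $y_j=\|E_j\|_{(j)}/\sigma_j$ satisfies
$$\|y_j\|_2\le C\Big(\frac{\sigma_j^{p-1}}{t_j}+\frac1{\sqrt n\,t_j}+\frac{t_j}{\sqrt n\,\sigma_j}\Big)\le Cr\,(2^{-j}+4^{j-j_*}),$$
where we used $p\ge4$. Put $y_{-1}=\|B\|_{(0)}/\sigma_0$. Then $\|y_{-1}\|_2\le Cr$, and so
$$\sum_{j=-1}^{j_*}\|y_j\|_2\le Cr.\tag{7}$$

*Step 2: multiplication by $F_j$ is almost scalar.* We work on $\Omega$. Since $\operatorname{Re}F_j\ge1/10$, taking the inner product with $Q$ gives
$$\|\Pi_j(F_jQ)\|_{(j)}\ge\|Q\|_{(j)}/10\qquad(Q\in\mathcal P).\tag{8}$$
In particular, $\hat P_j$ exists and is unique. For $d\ne0$ and $Q\in\mathcal P$,
$$\big\|\Pi_j(\mathrm e^{\mathrm isd}Q)-1\{|d|\sigma_j\le1\}Q\big\|_{(j)}\le C\min\{|d|\sigma_j,(|d|\sigma_j)^{-1}\}\,\|Q\|_{(j)}.$$
For $|d|\sigma_j\le1$ this follows from $|\mathrm e^{\mathrm isd}-1|\le|d|\sigma_j$. Otherwise, integrate by parts in the inner products with an orthonormal basis of $\mathcal P$.

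Define
$$q_j=t_j+\frac1{n'}\sum_{i\in\mathcal J}\min\{|d_i|\sigma_j,(|d_i|\sigma_j)^{-1}\},\qquad f_j=1+g(t_j)-\frac{\#\{i\in\mathcal J:|d_i|\sigma_j>1\}}{n'}.$$
The scales are dyadic, so $\sum_jq_j\le C$ whatever the jumps are. Also $2/5\le|f_j|\le8/5$, and the counting terms in $f_j$ and $f_{j-1}$ differ by at most $2q_j$. Summing the previous bound over the jumps and using Lemma 2(i), we get for $j\ge1$
$$\|\Pi_j(F_lQ)-f_lQ\|_{(j)}\le Cq_j\|Q\|_{(j)},\qquad l\in\{j-1,j\}.\tag{9}$$

*Step 3: the errors stay bounded across scales.* Let $Q^j=P_j-\hat P_j$, so that $\hat B_j-B=F_jQ^j+E_j$. At $j=0$ the defining equation reads $\Pi_0(F_0Q^0)=-\Pi_0(B+E_0)$. By (8), $|Q^0|_0\le C(y_{-1}+y_0)$. For $j\ge1$ it reads
$$\Pi_j(F_jQ^j)=\Pi_j(F_{j-1}Q^{j-1}+E_{j-1}-E_j).$$
Put $\bar Q=(f_{j-1}/f_j)Q^{j-1}$ and subtract $\Pi_j(F_j\bar Q)$ from both sides. By (8) and (9),
$$|Q^j-\bar Q|_j\le Cq_j|Q^{j-1}|_j+C(y_{j-1}+y_j).$$
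Hence $x_j=|f_j|\,|Q^j|_j$ satisfies
$$x_j\le(1+Cq_j)x_{j-1}+C(y_{j-1}+y_j).$$
Since $\prod_j(1+Cq_j)$ is bounded, it follows that
$$\|\hat B_{j_*}-B\|_{(j_*)}\le C\sigma_{j_*}\sum_{j=-1}^{j_*}y_j .\tag{10}$$

*Step 4: differentiation.* Put $\sigma=\sigma_{j_*}\asymp n^{-3/(4p)}$. By Lemma 2(iii),
$$\hat\psi-\psi=\{t(B-\hat B_{j_*})(s)+s(B-\hat B_{j_*})(t)+R(s,t)\}/\hat\Phi_k .$$
By (7) and (10), the root mean square of this function over $[-\sigma,\sigma]^2$, multiplied by $1_\Omega$, has $L^2$ norm at most $Cr\sigma^2$. On this square, $\psi$ is within $C\sigma^p$ of its Taylor polynomial of degree $p-1$. The least squares coefficient of $st$ is a linear functional of norm $C\sigma^{-2}$ with respect to the root mean square. Therefore
$$\|(\tilde c_h-c_h)1_\Omega\|_2\le C(r+\sigma^{p-2})\le Cr,$$
because $3(p-2)\ge2(p-1)$ for $p\ge4$. Now apply (1). After truncation, $\Omega^c$ contributes $O(1/n)$ to the mean squared error. $\Box$

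**Proof of Proposition 3:** Let $\operatorname{len}(v)$ be the least $j\ge0$ such that $v_i=0$ for all $i\ge j$. Consider discrete signed measures on patterns with finite norm
$$\|\nu\|=\sum_v|\nu(v)|\,2^{\operatorname{len}(v)/D}(1+\|v\|_\infty/M)^p .$$
The weight is submultiplicative. These measures thus form a commutative Banach algebra under convolution, whose unit is the point mass at the zero pattern. Mark laws have norm at most $2\cdot3^p$. Let $\tau$ shift patterns one step to the right, and put $S=\tau+\dots+\tau^{D-1}$, acting on measures. Then $\|S\nu\|\le2D\|\nu\|$.

*Step 1: a fixed point.* Consider the equation
$$\nu=\log\{1+\pi(\mu\,\mathrm e^{-S\nu}-1)\}\tag{11}$$
on the ball $\|\nu\|\le1/(2D)$, with $\log$ and $\exp$ defined by power series. For small $\pi$, the right side has norm at most $C\pi$ and is $C\pi$-Lipschitz in both $\nu$ and $\mu$, where $C$ depends only on $D$ and $p$. For $\pi\le\pi_0$ it is therefore a contraction of the ball, and its fixed point $\nu_\mu$ satisfies
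$$\|\nu_{\mu_z}-\nu_\mu\|\le C\eta.\tag{12}$$
Iterating from zero shows that $\nu_\mu$ is symmetric and has total mass zero.

*Step 2: $\nu_\mu$ is a signed Lévy measure for $U^\mu$.* Fix a finitely supported $t\in\mathbb R^{\mathbb Z}$, and write
$$\nu[x]=\sum_v\nu(v)\exp\Big(\mathrm i\sum_jt_{x+j}v_j\Big).$$
This functional is multiplicative in $\nu$, and $(\tau\nu)[x]=\nu[x+1]$. Since $\nu_\mu$ has mass zero and finite norm, $\nu_\mu[x]$ vanishes for large $x$ and decays geometrically as $x\to-\infty$. By (11), the sequence $\varphi_x=\exp\sum_{y\ge x}\nu_\mu[y]$ satisfies
$$\varphi_x=(1-\pi)\varphi_{x+1}+\pi\,\mu[x]\,\varphi_{x+D},\qquad\varphi_x=1\text{ for large }x .$$

Conditioning on the first step shows that the same recursion determines the characteristic function at $t$ of the scan started at $x$. The remaining blocking time is a finite, irreducible and aperiodic Markov chain. Letting $x\to-\infty$ therefore gives
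$$\mathrm E\exp(\mathrm i\langle t,U^\mu\rangle)=\exp\sum_{x\in\mathbb Z}\nu_\mu[x].\tag{13}$$

*Step 3: the noises.* Put
$$\Lambda=\sum_{z\in\mathcal Z}|\nu_{\mu_z}-\nu_\mu|,\qquad\Lambda^z=\Lambda+\nu_{\mu_z}-\nu_\mu .$$
These measures are nonnegative and symmetric, have the same total mass, and have norm at most $C\eta$ by (12). Let $e_x$, $x\in\mathbb Z$, be IID compound Poisson patterns with Lévy measure $\Lambda$, and set $\zeta_i=\sum_{j\ge0}(e_{i-j})_j$. Define $\zeta^z$ in the same way from $\Lambda^z$.

To bound $\Delta_p$, dominate $|(e_0)_j|$ by the compound Poisson sum of the values $|v_j|$. Each of the first $p$ cumulants of this sum is at most $M^p2^{-j/D}\|\Lambda\|$, which is at most one if $c$ is small. Hence $\mathrm E|(e_0)_j|^p\le C\eta M^p2^{-j/D}$. The series defining $\zeta_i$ thus converges in $L^p$, has mean zero, and satisfies
$$\Delta_p(\zeta)\le2\sum_j\|(e_0)_j\|_p\le C(\eta M^p)^{1/p}.$$
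The same holds for $\zeta^z$.

The ratio of the characteristic functions of $\zeta^z$ and $\zeta$ is $\exp\sum_x(\nu_{\mu_z}-\nu_\mu)[x]$. Together with (13), this proves (3). $\Box$

### Appendix B

Both lower bounds use the following three facts.

First, let $\delta_0$ be the unit sequence at lag zero, and let $b$ be an even sequence with $\|b\|_1\le1/2$. Filtering $N$ by the convolution square root of $\delta_0+b$, given by the binomial series, yields a Gaussian noise $\xi(b)$. It has autocovariance $\delta_0+b$, and $\Delta_p(\xi(b)-N)\le C\|b\|_1$. In law, it is the sum of IID $\mathcal N(0,1/2)$ variables and an independent Gaussian process.

Second, let $\mathcal E$ be the event that no pattern starts within distance $D$ of $1$ or of $n$. Then $P(\mathcal E^c)\le(4D+2)\pi$.

Third, for a vector $b$, a real number $x$, and independent Bernoulli$(\eta)$ variables $J,J'$, Gaussian integration gives
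$$1+\chi^2\Big((1-\eta)\mathcal N(0,\tfrac12I)+\eta\mathcal N(b,\tfrac12I)\,\Big\|\,\mathcal N(xb,\tfrac12I)\Big)=\mathrm E\,\mathrm e^{2|b|^2(J-x)(J'-x)}.\tag{14}$$

In the lower-bound constructions, summands are independent, and $\gamma^\zeta$ is the autocovariance sequence of $\zeta$.

**Proof of Theorem 1:** *Upper bounds.* Use $\hat\gamma_h$, truncated to $[-K^2,K^2]$, if $T_1\le n^{1+1/p}$, and use $\tilde\gamma_h$ otherwise. On $\Omega$,
$$\big|\sqrt{T_1/n}-\sqrt{W(\theta)/n}\big|\le3K.$$
So on $\Omega$ the first estimator can be selected only if $W(\theta)/n\le Cn^{1/p}$, and the second only if $n^{1/p}\le C\{1+W(\theta)/n\}$. Propositions 1 and 2 and the bound $P(\Omega^c)\le C/n$ give the upper bound in (i).

For (ii), reject when some estimate at lags $1,\dots,m$ exceeds $\varrho/2$ in absolute value, and apply Chebyshev's inequality.

*Lower bounds.* It suffices to treat (ii), since an estimator yields a test in the way just described. Let $a>0$ be a small constant.

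If $w<1$, take $\theta=0$ and compare $N$ with $\xi(b)$, where $b_{\pm1}=a/\sqrt n$ and all other entries are zero. The Kullback–Leibler divergence is $O(a^2)$, which proves the claim.

If $w\ge1$, set
$$M=\min(\sqrt w,n^{1/(2p)}),\qquad\eta=a/\sqrt n,\qquad D=2L+2,$$
so that $\eta M^p\le a$. A *box* of length $\ell$ is a pattern $\pm M1_{\{0,\dots,\ell-1\}}$ with a fair random sign. Define three mark laws.

- Under $\mu_0$, the pattern is a box whose length is uniform on $\{L,L+1,L+2\}$.
- The law $\mu_1$ is obtained from $\mu_0$ by moving probability $\eta/(3M)$ from length $L$ to length $L+1$.
- The law $\mu_*$ is obtained from $\mu_0$ by changing each box of length $L+2$ with probability $\eta$, so that its entry $v_1=\pm M$ becomes $\pm(M+1)$.

On $\mathcal E$, the restrictions of $U^{\mu_0}$ and $U^{\mu_1}$ to $\{1,\dots,n\}$ lie in $\Theta_L$ and satisfy $W\le2M^2n/D\le nw$.

Proposition 3 provides $\zeta$ and $\zeta^*$ with $U^{\mu_1}+\zeta^*\overset d=U^{\mu_*}+\zeta$. Let $\xi=\xi(-\gamma^\zeta)$, and compare
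$$\text{null: }\theta=U^{\mu_0},\ \varepsilon=\xi+\zeta;\qquad\text{alternative: }\theta=U^{\mu_1},\ \varepsilon=\xi+\zeta^* .$$
Both noises lie in $\mathcal G(Ca^{1/p})$, so they satisfy Condition 2 when $a$ is small. The null noise has autocovariance $\delta_0$. The alternative noise has autocovariance $\delta_0+\gamma^{\mu_*}-\gamma^{\mu_1}$.

For a box of length $\ell$ and $h\ge0$, we have $\sum_jv_jv_{j+h}=M^2(\ell-h)_+$. So (2) gives
$$\gamma_h^{\mu_1}-\gamma_h^{\mu_0}=\frac{\bar\pi\eta}3M1\{h\le L\},$$
$$\gamma_h^{\mu_*}-\gamma_h^{\mu_0}=\frac{\bar\pi\eta}3\big(M1\{h\le L\}+M1\{h\le1\}+1\{h=0\}\big).$$
The alternative noise therefore has $\gamma_h=0$ for all $h\ge2$, and
$$\gamma_1=\frac{\bar\pi aM}{3\sqrt n}\ge\frac{\bar\pi a}{3\sqrt2}\,r_n(w).$$

The two laws of the data are those of $U^{\mu_0}+\zeta+\xi$ and $U^{\mu_*}+\zeta+\xi$. Their total variation distance can only increase if we reveal the unmodified boxes, $\zeta$, and all of $\xi$ except its IID $\mathcal N(0,1/2)$ component. What remains is a product of at most $n$ comparisons of the form (14), with $|b|=1$ and $x=0$. The chi-squared divergence is thus at most
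$$\{1+\eta^2(\mathrm e^2-1)\}^n-1\le\mathrm e^{7a^2}-1 .$$
Every test then has total error at least $1-(\mathrm e^{7a^2}-1)^{1/2}-2(4D+2)\pi$. Choosing $a$ and $\pi$ small completes the proof. $\Box$

**Proof of Theorem 2:** For $u\in\mathbb R^m$, let $a^u$ be the even sequence, supported on $1\le|h|\le m+2$, for which $u^\top\boldsymbol\beta=\sum_{h\in\mathbb Z}a^u_h\gamma_h$. Let $A_u$ be convolution by $a^u$. With its circulant version, $nu^\top\hat{\boldsymbol\gamma}=X^\top A_uX$.

*Part (i).* Take any sequence of admissible means and noises, and put $\omega=W(\theta)/n\le w$. Applying (5) to the terms that contain $\varepsilon-N$ gives
$$\hat{\boldsymbol\gamma}(X)-\boldsymbol\beta=\hat{\boldsymbol\gamma}(\theta+N)+o_P\big(\sqrt{(1+\omega)/n}\big).$$

We have $\theta^\top A_u\theta=0$ and $\operatorname{tr}A_u=0$. After diagonalization, $nu^\top\hat{\boldsymbol\gamma}(\theta+N)$ is therefore distributed as $\sum_j\{l_j(N_j^2-1)+b_jN_j\}$. Here $\max_j|l_j|\le C|u|$, while the variance is at least $cn|u|^2$. The standardized cumulants of each order above two thus tend to zero, uniformly in $u\ne0$. Hence
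$$\sqrt n\,\Sigma_\omega^{-1/2}(\hat{\boldsymbol\gamma}-\boldsymbol\beta)\xrightarrow{D}\mathcal N(0,I_m).$$

By (6), $\hat\gamma_0\to1$ in probability and $\hat w=\omega+o_P(1+\omega)$. The SIP statistic is therefore $\{1+o_P(1)\}\,n\hat{\boldsymbol\gamma}^\top\Sigma_\omega^{-1}\hat{\boldsymbol\gamma}$. Under $H_0$ we have $\boldsymbol\beta=0$. Under the alternative, $n\boldsymbol\beta^\top\Sigma_\omega^{-1}\boldsymbol\beta\ge\lambda$, because $\Sigma_\omega\preceq\Sigma_w$. This proves (i).

*Part (ii), Step 1: the priors.* Fix $\kappa>0$, $\lambda'>\lambda$, and a finite subset $\mathcal Z$ of the sphere $\{z\in\mathbb R^m:|z|^2=\lambda'\}$. Let $D=3L$, and fix a small $\pi\le\pi_0$ with $(1-\pi)\lambda'>\lambda$. Constants may now depend on these choices.

Define $M$ by $2\bar\pi M^2=w':=(1-\pi)w$. For small $\pi$ we have $M\ge1$. Since $M^p=o(\sqrt n)$, we can choose $\eta=\eta_n$ such that
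$$\eta\sqrt n\to\infty,\qquad\eta M^p\to0 .$$

Let $v=M1_{\{L,\dots,2L-1\}}$, and let $\mu$ be uniform on $\pm v$. For $z\in\mathcal Z$, put $u=u(z)=n^{-1/2}\Sigma_{w'}^{-1/2}z$. Then $A_uv$ is supported in $\{0,\dots,D-1\}$, and $|A_uv|=O(n^{-1/2})$. Let $\mu_z$ replace $\pm v$ by $\pm(v+2A_uv/\eta)$ with probability $\eta$. This is a mark law for large $n$.

Take $\zeta$ and $\zeta^z$ from Proposition 3. Under every hypothesis let $\theta=U^\mu$, and use the noises
$$\text{null: }\xi(-\gamma^\zeta)+\zeta;\qquad\text{alternative }z:\ \xi(2a^u-\gamma^\zeta)+\zeta^z .$$
These lie in $\mathcal G(\kappa)$ for large $n$, and the null noise is uncorrelated. By the ergodic theorem for the starting points and the bound on $P(\mathcal E^c)$, we have $\theta\in\Theta_{L,w}$ with probability at least $1-(4D+2)\pi-o(1)$.

*Step 2: separation.* For Gaussian white noise and a fixed mean $\theta$, the covariance of $X^\top A_uX$ and $X^\top A_{u'}X$ is $2n\langle a^u,a^{u'}\rangle+4\langle A_u\theta,A_{u'}\theta\rangle$. Comparing with Section 2.2 at $\theta=0$ and $\theta=v$ gives
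$$u'^\top\Sigma_{w'}u=2\langle a^{u'},a^u\rangle+4\bar\pi\langle A_{u'}v,A_uv\rangle.\tag{15}$$

Alternative $z$ has autocovariance $\delta_0+2a^u+\gamma^{\mu_z}-\gamma^\mu$. By (2) and (15), for every unit vector $u'$,
$$u'^\top\boldsymbol\beta=u'^\top\Sigma_{w'}u+\frac{4\bar\pi}\eta\langle A_uv,A_{u'}A_uv\rangle=u'^\top\Sigma_{w'}u+o(n^{-1/2}).$$
Hence $n\boldsymbol\beta^\top\Sigma_{w'}^{-1}\boldsymbol\beta\to\lambda'$. Since $\Sigma_w^{-1}\succeq(1-\pi)\Sigma_{w'}^{-1}$, each of these noises belongs to the alternative in (4) for large $n$.

*Step 3: reduction to a Gaussian experiment.* By (3), the data under alternative $z$ are distributed as $U^{\mu_z}+\zeta+\xi(2a^u-\gamma^\zeta)$. Let $U$ denote the unmodified boxes underlying $U^{\mu_z}$. We claim that replacing $U^{\mu_z}$ by $U+2A_uU$ changes the law of the data by $o(1)$ in total variation.

Condition on $U$, on $\zeta$, and on all of the Gaussian noise except its IID $\mathcal N(0,1/2)$ component. Each of the at most $n$ patterns meeting $\{1,\dots,n\}$ gives an independent comparison (14), with $x=\eta$ and $|b|=O\{1/(\eta\sqrt n)\}$. The linear term of the exponential has mean zero, so each divergence is $O(\eta^2|b|^4)$. Their sum is $O\{1/(n\eta^2)\}=o(1)$, which proves the claim.

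Next put $\varsigma=\|\gamma^\zeta\|_1$, which tends to zero. Under every hypothesis, the Gaussian noise has an independent component with autocovariance $\varsigma\delta_0-\gamma^\zeta$. Reveal this component, together with $\zeta$ and $U$. Their joint law is the same under all hypotheses. We are left with
$$V\mid U\ \sim\ \mathcal N\big(2A_uU,\ (1-\varsigma)I+2A_u\big),$$
restricted to $\{1,\dots,n\}$, where $u=0$ under the null.

The restricted matrix $A_u$ has trace zero, bounded Frobenius norm and operator norm $o(1)$. The restricted vector $A_uU$ has bounded norm. Expanding the Gaussian density under the null, the log likelihood ratio is therefore
$$V^\top A_uV+2\langle A_uU,V\rangle-\operatorname{tr}A_u^2-2|A_uU|^2+o_P(1).$$
Apply (15), the ergodic theorem and the cumulant argument of part (i). Jointly in $z\in\mathcal Z$, these log likelihood ratios converge in distribution to $z^\top G-|z|^2/2$, where $G\sim\mathcal N(0,I_m)$.

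*Step 4: the power bound.* The limiting likelihood ratios have mean one, so the sequence of likelihood ratios is uniformly integrable. By the Neyman–Pearson lemma, the limiting average power over $\mathcal Z$ is at most the best power for testing $\mathcal N(0,I_m)$ against the uniform mixture of the laws $\mathcal N(z,I_m)$. Means outside $\Theta_{L,w}$ change the level and the power by at most $(4D+2)\pi+o(1)$.

Let $\pi\to0$. Then let the uniform law on $\mathcal Z$ converge weakly to the uniform law on the sphere, so that the Gaussian mixtures converge in total variation. For the spherical mixture the likelihood ratio increases with $|G|$, and the best power is $\mathrm{pow}_\alpha(\lambda')$. Letting $\lambda'\downarrow\lambda$ proves (ii) for fixed $\kappa$.

This bound holds for the maximin power at every fixed level and every fixed $\kappa$. A diagonal argument over $\kappa=1/j$ and the levels $\alpha+1/j$ extends it to all sequences $\kappa_n$ that tend to zero slowly enough. $\Box$
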